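\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm,cite}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\begin{document}

\title{IoT Pricing beyond Linear Demand: When the Service Becomes Free and Who Keeps the Advertisement Revenue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Internet of Things service provider (IoTSP) earns an advertisement revenue $a$ per user and depends on $n\ge2$ suppliers, such as a wireless and a cloud provider. The suppliers bill the IoTSP (push model), bill the end-users (pull model), or are divided between the two (hybrid model). No price may be negative. Ghosh and Sarkar solved these games for two suppliers and linear demand. We study pure equilibria with positive sales for every $n\ge 2$ and every non-increasing, left-continuous demand $D$ with $D(0)=1$ and $p^{n+1}D(p)\to0$.

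In the push model we characterize all such equilibria. Those with a free service form a simplex, which is non-empty exactly when $a$ reaches an explicit threshold. The threshold can be infinite even for concave demand. We also determine the largest push payoff of the IoTSP over all demand curves with monopoly revenue $R$; it lies between $\sqrt{2Ra/n}$ and $\sqrt{2Ra/n}+R$. For the pull and hybrid models we obtain the thresholds under a specified selection of the last-stage equilibrium, which does not affect the total price when demand is log-concave. Finally, the pull model is weakly best for the IoTSP at every $a$ and for every $\rho$-concave demand if and only if $\rho\ge\rho_n$, where $\rho_2=1/2$ and $\rho_n\to1$.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
An Internet of Things (IoT) service combines an application, connectivity and computation, which are usually sold by different firms. Advertisers pay only the firm that runs the application, but the other firms can capture part of this money through their own prices. Ghosh and Sarkar \cite{GS} analyzed this market for a linear demand curve and left non-linear demand open. Since the shape of the demand for a new service is rarely known, it matters which of their conclusions depend on it.

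\subsection{Different Entities and modes of interactions}
The market consists of end-users, advertisers, one IoT service provider (IoTSP) and $n$ \emph{suppliers} of indispensable inputs. In \cite{GS} the suppliers are a wireless service provider (WSP) and a cloud service provider (CSP). In the \emph{push} model all suppliers bill the IoTSP, which then prices the whole service. In the \emph{pull} model all providers bill the end-users. In a \emph{hybrid} model some suppliers (in \cite{GS}, the CSP) bill the IoTSP and the others bill the end-users.

\subsection{Technical Challenges and Objectives}
Choose units in which the demand of \cite{GS} is $\max\{1-p,0\}$, and let $a$ be the advertisement revenue per user. Theorems 1 and 2 of \cite{GS} describe the push model as follows. For $a<5$ each supplier charges $(1+a)/3$ per user. For $a\ge5$ the service is free, and the equilibria are the pairs of charges that are at least $2$ each and sum to $a-1$.

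For other demand curves the first order conditions do not suffice. The suppliers face a \emph{derived demand}, created by the response of the IoTSP, which may have jumps and flat pieces. The floor at price zero adds a kink to it, and the free equilibria lie at that kink. We ask:
\begin{itemize}
\item When does the service become free, and what do the suppliers charge then?
\item How much of the advertisement revenue can the IoTSP keep?
\item For which demand curves do the rankings of the models in \cite{GS} remain valid?
\end{itemize}

\subsection{Our Contributions}
\subsubsection{Problem Formulation}
We keep the timing and the payoffs of \cite{GS}. We allow any $n\geq2$ and any non-increasing, left-continuous demand with $D(0)=1$ and $p^{n+1}D(p)\to0$. We consider pure equilibria with positive sales (Section~\ref{sec:model}).

\subsubsection{Results}
In the \emph{push} model:
\begin{itemize}
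\item An equilibrium exists. The free equilibria are exactly the charges that are at least $\lambda$ each and sum to $a-\kappa$, for two explicit constants of the demand curve. The threshold is therefore $T=\kappa+n\lambda$ (Theorem~\ref{thm:push}). The threshold of \cite{GS} is $5=1+2\cdot2$.
\item For log-concave demand, $T$ is finite if and only if $D(p)=1-sp+O(p^2)$ near zero for some $s>0$ (Theorem~\ref{thm:finite}).
\item We find the exact maximum of the IoTSP's payoff over all demand curves with monopoly revenue $R$. It is within $R$ of $\sqrt{2Ra/n}$ (Theorem~\ref{thm:sqrt}).
\end{itemize}
In the \emph{pull} and \emph{hybrid} models:
\begin{itemize}
\item We obtain the exact thresholds under a canonical selection of the last-stage equilibrium. The pull threshold is always finite. For log-concave demand the selection does not affect the total price in the pull model and loses no equilibrium of a hybrid model (Theorems~\ref{thm:pull} and~\ref{thm:hybrid}).
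\end{itemize}
Comparing the models:
\begin{itemize}
\item For $\rho$-concave demand we find the largest factor by which the IoTSP can gain from leaving the pull model. With two suppliers, no gain is possible in this class if and only if $\rho\ge1/2$ (Theorem~\ref{thm:iot}).
\item For concave demand, a supplier does best as the only one that bills the IoTSP, provided that suppliers who share this position charge equal prices. Concavity cannot be relaxed to $\rho$-concavity for any $\rho<1$ (Theorem~\ref{thm:csp}).
\end{itemize}

\subsection{Related Literature}
Payments between content and access providers are a theme of the net neutrality literature. Altman et al.\ \cite{Altman} include advertising under linear demand, Kesidis \cite{Kesidis} studies side payments under convex demand, and Jullien and Bouvard \cite{JB} study cost sharing with a content provider that monetizes its users. The three games considered here are those of \cite{GS}.

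Each stage of these games is a version of Cournot's game among sellers of perfect complements. Existence without concavity is classical for symmetric Cournot games \cite{RS}, and the product potential that we use is due to Monderer and Shapley \cite{MS}. For two sellers and step demand, Babaioff, Blumrosen and Nisan \cite{BBN} prove existence with positive sales, monotonicity of the best-response total price, and convexity of the set of equilibrium splits. Amir and Gama \cite{AG} treat existence and uniqueness in the one-stage game. Our existence and uniqueness steps adapt such arguments; see also \cite{Ewerhart} for uniqueness under generalized concavity.

The closest work on sequential pricing is by Hinnosaar \cite{Hinnosaar}. He allows more general orders of moves than we do, and characterizes a unique interior equilibrium when $-D/D'$ is strictly decreasing and has derivatives of alternating signs up to the depth of the network. His model has no advertisement revenue that drives a price to zero. Our results concern that boundary, and they need no smoothness.

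The use of $\rho$-concavity for sharp oligopoly bounds follows Anderson and Renault \cite{AR}. Lemma~\ref{lem:margin} is a non-smooth form of the known relation between margins and pass-through \cite{BR,WF}. Unit-elastic curves are extremal in several surplus division problems \cite{RoS,CS}; in Theorem~\ref{thm:sqrt} we apply this idea to the derived demand. To our knowledge the general thresholds, the bound of Theorem~\ref{thm:sqrt} and the curvature conditions of Theorems~\ref{thm:iot} and~\ref{thm:csp} are new.

\emph{All proofs are in the Appendix.}

\section{Players, Decision Variables and Parameters}\label{sec:model}
Fix $n\ge2$ and $a\ge0$. In \emph{model $(k,m)$}, where $k+m=n$, there are $k$ \emph{wholesale} and $m$ \emph{direct} suppliers. In sub-game 1 the wholesale suppliers simultaneously quote per-user charges $w_i\ge0$ to the IoTSP. Put $W=\sum_iw_i$, and call $c=W-a$ the \emph{net cost}. In sub-game 2, having seen these charges, the IoTSP and the direct suppliers simultaneously quote prices $p\ge0$ and $x_j\ge0$ to the end-users. With the total price $P=p+\sum_jx_j$, the payoffs are
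\[
U_I=(p-c)D(P),\qquad w_iD(P),\qquad x_jD(P).
\]
The push model is $(n,0)$, the pull model is $(0,n)$, and the others are hybrid. In the notation of \cite{GS}, $a=ba_1$ and the two per-user charges are $p_w(\alpha+a_1)$ and $p_c(\beta+a_2)$.

Throughout, a \emph{demand curve} is a non-increasing, left-continuous function $D:[0,\infty)\to[0,1]$ with
\[
D(0)=1,\qquad H:=\sup\{p:D(p)>0\}\in(0,\infty],\qquad \lim_{p\to\infty}p^{n+1}D(p)=0 .
\]
Its monopoly revenue is $R=\max_p pD(p)$. For $\rho>0$ it is \emph{$\rho$-concave} if $D^\rho$ is concave on $\{D>0\}$, and \emph{concave} means $1$-concave. It is $0$-concave, or \emph{log-concave}, if $\ln D$ is concave on that set. These classes shrink as $\rho$ grows. We write $E_\rho(s)=(1+\rho s)^{1/\rho}$ and $E_0(s)=e^s$.

\begin{defn}\label{def:eq}
A price profile \emph{trades} if $D(P)>0$. An \emph{equilibrium} is the price profile on the path of a pure sub-game perfect Nash equilibrium that trades on its path and after every history with $c<H$. It is \emph{free} if $p=0$.
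\end{defn}
This removes the Nash equilibria (NE) in which two providers both ask prohibitive prices, which are implicitly discarded in \cite{GS} as well. The condition off the path is a restriction only in the hybrid models.

Let $F\geq0$ be non-increasing on $[0,\infty)$ or on $\mathbb R$, and let $F(y)>0$. We denote by $G_F(y)$ the set of $x\ge0$ such that
\begin{equation}\label{eq:br}
xF(y)\ge(x+z-y)F(z)
\end{equation}
for every $z$ in the domain. These are the margins at which a seller facing $F$ does not wish to move the total price from $y$. Each $z>y$ bounds $x$ from below, and each $z<y$ can only bound it from above. Hence $G_F(y)$ is either empty or a closed interval with left endpoint
\begin{equation}\label{eq:ell}
\ell_F(y)=\sup_{z>y}\frac{(z-y)F(z)}{F(y)-F(z)},
\end{equation}
where a zero denominator gives $+\infty$.

\section{Push Model}\label{sec:push}
\subsection{System Model}
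For $c<H$, let $p(c)$ be the least maximizer of $(p-c)D(p)$ over $p\ge0$. For $c\ge H$, let $p(c)=c$. The derived demand is $Q(c)=D(p(c))$. Define
\begin{equation}\label{eq:T}
\kappa=\sup_{p>0}\frac{pD(p)}{1-D(p)},\qquad
\lambda=\sup_{t>0}\frac{t\,Q(t-\kappa)}{1-Q(t-\kappa)},\qquad T=\kappa+n\lambda ,
\end{equation}
with $\lambda=T=\infty$ if $\kappa=\infty$.

\subsection{Results}
The two constants have the following meaning.
\begin{itemize}
\item $\kappa=\ell_D(0)$ is the least net income per user at which the IoTSP gives its service away.
\item $\lambda=\ell_Q(-\kappa)$ is the least charge at which a supplier does not wish to drive that income below $\kappa$.
\end{itemize}

\subsubsection{Equilibrium Prices}
We start with sub-game 2.
\begin{Lemma}\label{lem:push}
The function $Q$ is non-increasing, left-continuous and positive on $(-\infty,H)$, and $Q(c)\le D(c)$ for $c\ge0$. Moreover, $p(c)=0$ if and only if $c\le-\kappa$, and $Q$ is constant on that set.
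\end{Lemma}

\begin{Theorem}\label{thm:push}
For every demand curve and every $a\ge0$ the following hold.
\begin{enumerate}
\item[(i)] An equilibrium exists. A profile is an equilibrium if and only if $Q(c)>0$, $p=p(c)$, and $w_i\in G_Q(c)$ for all $i$.
\item[(ii)] The charges in the free equilibria are exactly those with
\[
w_i\ge\lambda\ \text{ for all } i,\qquad \sum_iw_i=a-\kappa .
\]
In particular, a free equilibrium exists if and only if $a\ge T$.
\item[(iii)] If $H<\infty$ and $a>T+(n-1)(H+\kappa)$, then every equilibrium is free.
\item[(iv)] If $Q^{-1/n}$ is strictly convex on $\{c\ge-\kappa:Q(c)>0\}$, then all equilibria have the same net cost $c$, so all are free when $a\ge T$. If $Q$ is also differentiable at this $c$, then the equilibrium is unique and $w_i=-Q(c)/Q'(c)$.
\end{enumerate}
\end{Theorem}
The bound in (iii) is attained: Appendix~\ref{app:push} gives curves with a non-free equilibrium at $a=T+(n-1)(H+\kappa)$. For linear demand, $Q(c)=(1-c)/2$ on $[-1,1]$, so $\kappa=1$, $\lambda=2$ and $T=2n+1$. Below $T$, part (iv) gives $w_i=(1+a)/(n+1)$. The case $n=2$ is \cite[Theorem 1]{GS}.

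\begin{Theorem}\label{thm:finite}
If $D(p)=1-sp+O(p^2)$ as $p\downarrow0$ for some $s>0$, then $T<\infty$. If $D$ is log-concave, the converse also holds.
\end{Theorem}
For the concave curves $\max\{1-p^2,0\}$ and $\max\{1-p-p^{3/2},0\}$, therefore, no advertisement revenue makes the service free. The second curve has $\kappa=1$, so there the obstacle comes from the suppliers.

\subsubsection{Payoffs of providers and Demand of end-users}
In a free equilibrium the IoTSP earns $\kappa$, however large $a$ is. The next theorem gives the most it can earn in any equilibrium. For $0\le z<a$ put
\[
\psi(z)=\frac{a-z}{n}\ln\Bigl(1+\frac{nz}{a-z}\Bigr),\qquad \psi(a)=0 .
\]
\begin{Theorem}\label{thm:sqrt}
Fix $a>0$ and $R>0$. The maximum of $U_I$, over all demand curves with monopoly revenue $R$ and all their push equilibria, equals
\[
U^*=R+\max\{\psi(z):\ 0\le z\le a,\ z\le R+\psi(z)\}.
\]
Moreover,
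\[
\sqrt{2Ra/n}\ \le\ U^*\ \le\ \sqrt{2Ra/n}+R .
\]
\end{Theorem}

\begin{corollary}\label{cor:reach}
If $H<\infty$ and $a>0$, then the demand in every push equilibrium is at least $1-2\sqrt{nR/a}-nH/a$.
\end{corollary}
Thus, when valuations are bounded and $a$ is large, almost all end-users are served and the suppliers take almost all of the advertisement revenue, whether or not the service becomes free.

\section{Pull Model}\label{sec:pull}
\subsection{System Model}
The pull model is sub-game 2 with $m=n$ and $c=-a$. Since the hybrid models need it, we treat this sub-game for all $1\le m\le n$ and all $c$. It may have several trading NE, and we select one as follows. Put
\[
V_m(p)=\max_{P\ge p}\,(P-p)^mD(P),\qquad \kappa_m=\ell_{V_m}(0).
\]
For $p<H$ let $\pi_m(p)$ be the least maximizer in this definition, and let $\bar P_m=\pi_m(0)$. For $c<H$ let $p_m(c)$ be the least maximizer of $(p-c)V_m(p)$ over $p\ge0$, and let $P_m(c)=\pi_m(p_m(c))$. For $c\ge H$ let $p_m(c)=P_m(c)=c$. In the \emph{canonical profile} the IoTSP quotes $p_m(c)$ and each direct supplier quotes $(P_m(c)-p_m(c))/m$. Its demand is $Q_m(c)=D(P_m(c))$.

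\subsection{Results}
In contrast with the push model, the selected equilibrium becomes free for every demand curve. From then on the IoTSP keeps all further advertisement revenue.

\begin{Lemma}\label{lem:canon}
The canonical profile is an NE of sub-game 2, and Lemma~\ref{lem:push} holds for $Q_m$, $p_m$ and $\kappa_m$. If $D$ is log-concave, then every trading NE at net cost $c$ has total price $P_m(c)$, and $\kappa_m=\bar P_m/m$.
\end{Lemma}

\begin{Theorem}\label{thm:pull}
For every demand curve, $\kappa_n<\infty$. The canonical profile at $c=-a$ is an equilibrium of the pull model, and it is free if and only if $a\ge\kappa_n$. In that case each supplier quotes $\bar P_n/n$ and $U_I=aD(\bar P_n)$. If $D$ is log-concave, then all equilibria have the same total price.
\end{Theorem}

\section{Hybrid Model}\label{sec:hybrid}
\subsection{System Model}
Let $k,m\ge1$. If sub-game 2 is always played canonically, the wholesale suppliers face the derived demand $Q_m$. Put
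\[
\lambda_m=\ell_{Q_m}(-\kappa_m),\qquad T_{k,m}=\kappa_m+k\lambda_m .
\]
Here $\kappa_m$ is finite by the proof of Theorem~\ref{thm:pull}. The subscript $m=0$ will denote the objects of the push model, with $\bar P_0=0$.

\subsection{Results}
Sub-game 1 has the same structure as in the push model.
\begin{Theorem}\label{thm:hybrid}
For every demand curve, Theorem~\ref{thm:push} holds for those equilibria of model $(k,m)$ in which sub-game 2 is always played canonically. Here $n,Q,\kappa,\lambda,T$ are replaced by $k,Q_m,\kappa_m,\lambda_m,T_{k,m}$, and $p(c)$ by the canonical profile. If $D$ is log-concave, there are no other equilibria.
\end{Theorem}

For $\rho$-concave demand the margins of the providers are tied together. All our sharp comparisons rest on this fact.
\begin{Lemma}\label{lem:margin}
Let $D$ be $\rho$-concave, $k\ge1$, $m\ge0$ and $\theta=1+(m+1)\rho$. In every equilibrium of model $(k,m)$, the number $g=\ell_D(P)$ lies in $G_D(P)$, and
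\[
p-c=x_1=\dots=x_m=g,\qquad w_i\ge\theta g\ \text{ for all } i .
\]
\end{Lemma}

\section{Interaction between the IoTSP and advertisers}\label{sec:ads}
In \cite{GS} the IoTSP first sets an advertising price $b$, which determines a volume $a_1$ and hence $a=ba_1$. Call an equilibrium \emph{canonical} if sub-game 2 is played canonically and, when $k\ge1$, $c$ is the least maximizer of $(c+a)^kQ_m(c)$ over $c\ge-a$ and $w_i=(c+a)/k$. This is the equilibrium constructed in our existence proofs.

\begin{corollary}\label{cor:mono}
For every demand curve and every model, the demand and the payoff of each provider in the canonical equilibrium are non-decreasing in $a$.
\end{corollary}
When this equilibrium is played, any $b$ that maximizes $ba_1$ is therefore optimal for the IoTSP, as in the linear case.

\section{Comparison among Different Models}\label{sec:compare}
We compare the models at the same $D$ and $a$. Unless a selection is named, the statements hold for all equilibria. The extremal curves are
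\[
D_\rho(p)=\max\{1-\rho p,0\}^{1/\rho}\quad(\rho>0),\qquad D_0(p)=e^{-p}.
\]

\subsection{The demand of end-users}
\begin{corollary}\label{cor:demand}
Let $D$ be $\rho$-concave.
\begin{itemize}
\item If $k\ge1$ and $a\le(1+k(m+1)\rho)\kappa_n$, then the demand in the pull model is at least that in model $(k,m)$.
\item If $H<\infty$, $m\ge1$ and $D(\bar P_m)<1$, then for all large $a$ the demand in the push model exceeds that in model $(k,m)$.
\end{itemize}
\end{corollary}
A participating advertiser's payoff is proportional to the demand \cite{GS}, so the advertisers rank the models in the same way.

\subsection{The IoTSP's payoff}
By Theorems~\ref{thm:sqrt} and~\ref{thm:pull}, for every demand curve and all large $a$ the IoTSP prefers the canonical pull equilibrium to every push equilibrium. For linear demand and $n=2$ it prefers the pull model at \emph{every} $a$ \cite[Corollary 8]{GS}. We now determine the curvature that this stronger conclusion requires.

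\begin{Theorem}\label{thm:iot}
Let $\rho\ge0$ and $k\ge1$, and put
\[
\Gamma_{k,m}(\rho)=\frac{E_\rho\bigl(k/(1+m\rho)\bigr)}{1+k+k(m+1)\rho}.
\]
\begin{enumerate}
\item[(i)] For every $\rho$-concave $D$ and every $a\geq0$, the IoTSP's payoff in model $(k,m)$ is at most $\max\{1,\Gamma_{k,m}(\rho)\}$ times its payoff in the pull model. The ratio equals $\Gamma_{k,m}(\rho)$ when $D=D_\rho$ and $a=T_{k,m}$.
\item[(ii)] The equation $E_\rho(n)=1+n+n\rho$ has a unique root $\rho_n\ge0$, and $0<\rho_n<1$. The pull model is weakly best for the IoTSP among all models, for every $\rho$-concave $D$ and every $a\ge0$, if and only if $\rho\ge\rho_n$. Moreover, $\rho_2=1/2$ and $\rho_n\to1$.
\end{enumerate}
\end{Theorem}
With one WSP and one CSP it thus suffices that $\sqrt D$ is concave. Among the classes considered here, the concave curves form the largest one that works for every $n$.

\subsection{Payoff of the WSP}
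In the pull and hybrid models of \cite{GS} the WSP is a direct supplier.
\begin{corollary}\label{cor:wsp}
If $D$ is log-concave, then each supplier in a free push equilibrium earns at least as much as any direct supplier in any model. If $n=2$, $D=D_3$ and $a=0$, then each supplier earns strictly more in the push model than in the pull model.
\end{corollary}
The second statement shows that the WSP's preference for the pull model at low $a$, found in \cite{GS}, does not extend to all concave curves.

\subsection{The CSP's payoff}
In the hybrid model of \cite{GS} the CSP is the only wholesale supplier.
\begin{Theorem}\label{thm:csp}
Let $D$ be concave, and let $U_c$ be the payoff of the wholesale supplier in model $(1,n-1)$. For every $a\ge 0$ and in every model, each direct supplier earns at most $U_c$, and the wholesale suppliers earn at most $U_c$ on average. If instead $D=D_\rho$ with $0\le\rho<1$, then for all large $a$ the average supplier payoff in the push model exceeds $U_c$.
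\end{Theorem}

\section{Numerical Results}
The table evaluates the formulas of Appendix~\ref{app:compare} for $n=2$ and $D=D_\rho$. The last column is the ratio of the IoTSP's push payoff to its pull payoff at $a=T$. The last row is the setting of \cite{GS}.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
$\rho$ & Pull threshold & Hybrid threshold & Push threshold $T$ & Payoff ratio\\\hline
$0$ & $1$ & $2$ & $3$ & $e^2/3\approx2.46$\\
$1/3$ & $3/5$ & $2$ & $11/3$ & $125/99\approx1.26$\\
$1/2$ & $1/2$ & $2$ & $4$ & $1$\\
$1$ & $1/3$ & $2$ & $5$ & $3/5$\\\hline
\end{tabular}
\end{center}

\section{Future Work}
When demand is not log-concave, our pull and hybrid thresholds refer to the canonical selection, and other selections may give other thresholds. We have not determined their range. Mixed strategies, competition among several IoTSPs and limited wireless capacity also remain to be studied.

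\appendix
Appendix~\ref{app:pre} contains two tools. The remaining parts follow the order of the sections. We write $G=G_D$ and $\ell=\ell_D$.

\subsection{Preliminary Results}\label{app:pre}
\begin{Lemma}\label{lem:max}
Let $r\ge1$. Let $F$ be bounded, non-increasing and left-continuous on $[0,\infty)$ or $\mathbb R$, positive below $H$ and zero above $H$, with $y^rF(y)\to0$. For $c<H$, the function $(y-c)^rF(y)$ attains a positive maximum over the points $y\ge c$ of the domain. If $y$ and $y'$ are maximizers at $c<c'<H$, then $y\le y'$. The least maximizer and the maximum value are left-continuous in $c$.
\end{Lemma}
\begin{proof}
The objective is upper semicontinuous, is positive somewhere and vanishes at infinity, so the maximum exists. Suppose $y>y'$. Then $y>y'>c'>c$, and multiplying the two optimality inequalities gives $(y-c)(y'-c')\ge(y'-c)(y-c')$. This says $(y-y')(c-c')\ge0$, which is false.

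If $c_j\uparrow c$, the least maximizers $y_j$ increase to some $y^*\ge c$ that is at most the least maximizer at $c$, and $F(y_j)\to F(y^*)$. Passing to the limit in $(y_j-c_j)^rF(y_j)\ge(z-c_j)^rF(z)$, for $z\ge c$, shows that $y^*$ is a maximizer at $c$. Both continuity claims follow.
\end{proof}

We also use a \emph{tangent rule}. Let $f$ be concave on an interval, let $h$ be differentiable at $y$, and suppose that $f(y)=h(y)$ and $f\le h$ on a one-sided neighborhood of $y$. Then $f(z)\le f(y)+h'(y)(z-y)$ on that whole side. To see this, let $s\downarrow0$ in $f(z)-f(y)\le[f(y+s(z-y))-f(y)]/s$.

\begin{Lemma}\label{lem:rho}
Let $D$ be $\rho$-concave and $D(y)>0$.
\begin{enumerate}
\item[(a)] Suppose that $x>0$ and that \eqref{eq:br} holds for $F=D$ on a one-sided neighborhood of $y$. Then it holds on that whole side, and $D(z)\le D(y)E_\rho((y-z)/x)$ for every $z$ on that side with $D(z)>0$.
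\item[(b)] If $y<y'$, $D(y')>0$, $x\in G(y)$ and $x'\in G(y')$, then $x\ge x'+\rho(y'-y)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) Near $y$ we have $D(z)\le xD(y)/(x+z-y)$. Put $s=(y-z)/x$. The tangent rule gives $D(z)^\rho\le D(y)^\rho(1+\rho s)$, or $\ln D(z)\le\ln D(y)+s$ if $\rho=0$. This is the stated bound. It implies \eqref{eq:br} for $s<1$, since $(1-s)E_\rho(s)\le(1-s)e^s\le1$. If $s\ge1$ or $D(z)=0$, then \eqref{eq:br} is trivial.

(b) Put $t=y'-y$. Since $xD(y)\ge tD(y')$, we have $x>0$, and the proof of (a) gives $1-\rho t/x>0$. This settles the case $x'=0$. If $x'>0$, applying (a) at both points gives $E_\rho(-t/x)E_\rho(t/x')\ge1$, which rearranges to $x\ge x'+\rho t$.
\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:push}}\label{app:push}
For $c<H$ put $\Pi(c)=\max_{p\ge0}(p-c)D(p)$. This function is convex, has subgradient $-Q(c)$ at $c$, and satisfies $\Pi(0)=R$ and $\Pi(c)\ge-c$.

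\begin{proof}[Proof of Lemma~\ref{lem:push}]
By Lemma~\ref{lem:max}, $p(c)$ is non-decreasing and left-continuous for $c<H$, with $D(p(c))>0$ and $c<p(c)\le H$. This gives the first sentence, including monotonicity and left-continuity at a finite $H$. Next, $p(c)=0$ means that $-c\ge(p-c)D(p)$ for all $p>0$, that is, $-c\ge\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:push}]
We characterize the equilibria (Step 1), construct one (Step 2), and then prove (ii)--(iv) (Steps 3--5). We write $k=n$, so that the argument can be reused for the hybrid models.

\emph{Step 1.} The IoTSP may break ties in any way. By Lemma~\ref{lem:max}, and since it never sells at a loss, the demand $q$ after any history with net cost $c$ satisfies
\begin{equation}\label{eq:sandwich}
Q(c')\le q\le Q(c)\qquad\text{for all }c'>c .
\end{equation}
Take an equilibrium with net cost $c$ and demand $q$, and fix $v>0$. By \eqref{eq:sandwich}, supplier $i$ obtains a demand of at least $Q(c-w_i+v)$ with any charge below $v$. Letting that charge tend to $v$ gives
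\begin{equation}\label{eq:dev}
w_iq\ge vQ(c-w_i+v).
\end{equation}
Since $q\le Q(c)$, this shows that $w_i\in G_Q(c)$. If $W=0$, then $c=-a<H$ and \eqref{eq:dev} fails for small $v$. So some $w_i$ is positive, and $v=w_i$ gives $q=Q(c)$. Two optimal prices with the same positive demand coincide, so $p=p(c)$.

Conversely, let the IoTSP answer every history with $p(\cdot)$. Then $w_i\in G_Q(c)$ says exactly that supplier $i$ has no profitable deviation. We note for later use that $W/k\in G_Q(c)$ in every equilibrium, because $G_Q(c)$ is an interval.

\emph{Step 2.} By Lemmas~\ref{lem:push} and~\ref{lem:max}, $(c+a)^kQ(c)$ has a least maximizer $c>-a$. By the inequality of arithmetic and geometric means, the charges $w_i=(c+a)/k$ maximize $w_1\cdots w_kQ(W-a)$. This product is the payoff of supplier $i$ times a positive factor that does not depend on $w_i$. Hence no supplier can gain by deviating.

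\emph{Step 3.} If $c<-\kappa$, then $Q$ is constant near $c$ and $G_Q(c)$ is empty. So every equilibrium has $c\ge-\kappa$, and it is free exactly when $c=-\kappa$. At that point \eqref{eq:br} holds automatically for $z<-\kappa$, so $G_Q(-\kappa)=[\lambda,\infty)$. This proves (ii).

\emph{Step 4.} Let $T<\infty$. Take a non-free equilibrium, and put $t=c+\kappa>0$ and $w=W/k$. From $w\in G_Q(c)$ and $\lambda\in G_Q(-\kappa)$ we get
\[
wQ(c)\ge(w-t)Q(-\kappa),\qquad \lambda Q(-\kappa)\ge(\lambda+t)Q(c).
\]
Thus $w\lambda\ge(w-t)(\lambda+t)$, that is, $w\le\lambda+t$. Therefore $a=kw-c\le T+(k-1)t$. Since $c\le H$, (iii) follows.

\emph{Step 5.} Let $\phi=Q^{-1/k}$, and take an equilibrium with $w=W/k=(c+a)/k>0$. For $z$ near $c$ in the interval named in (iv), \eqref{eq:br} gives $\phi(z)\ge\phi(c)(1+(z-c)/w)^{1/k}$. By the tangent rule for $-\phi$,
\[
\phi(z)\ge\phi(c)\,\frac{z+a}{c+a}
\]
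on the whole interval. Strict convexity makes this inequality strict for $z\ne c$. Two different equilibrium net costs would therefore give contradictory inequalities. Finally, $(w_i+z-c)Q(z)$ is maximal at $z=c$, so $Q(c)+w_iQ'(c)=0$ whenever the derivative exists.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
\emph{Step 1: sufficiency.} The ratio $pD(p)/(1-D(p))$ is finite and upper semicontinuous on $(0,\infty)$. It tends to $1/s$ at zero and to $0$ at infinity. Hence $1/s\le\kappa<\infty$. For small $t>0$ put
\[
\Delta(t)=\Pi(t-\kappa)-(\kappa-t)=\max_{p\ge0}\bigl\{(p+\kappa)D(p)-\kappa+t(1-D(p))\bigr\}.
\]
Since $(p+\kappa)D(p)\le\kappa$, evaluation at $p(t-\kappa)$ gives $\Delta(t)\le t(1-Q(t-\kappa))$.

If $\kappa>1/s$, the supremum defining $\kappa$ is attained at some $\hat p>0$, and $\Delta(t)\ge t(1-D(\hat p))$. If $\kappa=1/s$, then for some $C>0$ and all small $p$ we have $(p+\kappa)D(p)-\kappa\ge-Cp^2$ and $1-D(p)\ge sp/2$. The choice $p=st/(4C)$ gives $\Delta(t)\ge s^2t^2/(16C)$. In both cases $1-Q(t-\kappa)\ge\epsilon t$ for some $\epsilon>0$ and all small $t$. As $Q$ is non-increasing and $tQ(t-\kappa)$ is bounded, $\lambda$ is finite.

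\emph{Step 2: necessity.} Let $D$ be log-concave and $T<\infty$. By the definition of $\kappa$,
\[
D(y)\le\kappa/(\kappa+y)=1-y/\kappa+O(y^2).
\]
For $0<t<\kappa/2$ put $p=p(t-\kappa)>0$. The margin $p+\kappa-t$ lies in $G(p)$, so Lemma~\ref{lem:rho}(a) with $z=0$ gives $D(p)\ge e^{-p/(\kappa-t)}$. On the other hand, $D(p)=Q(t-\kappa)\le\lambda/(\lambda+t)$. Thus $p\ge(\kappa-t)\ln(1+t/\lambda)\ge\epsilon t$, where $\epsilon>0$ does not depend on $t$. For $y=\epsilon t$, log-concavity now gives
\[
D(y)\ge D(p)^{y/p}\ge e^{-y/(\kappa-y/\epsilon)}=1-y/\kappa+O(y^2).
\]
The expansion therefore holds with $s=1/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
We bound the payoff (Step 1), construct an extremal curve (Step 2), and estimate $U^*$ (Step 3). For $0\le z<a$ put $w=(a-z)/n$, so that $\psi(z)=w\ln(1+z/w)$.

\emph{Step 1.} In an equilibrium with $c\ge0$ we have $U_I\le R\le U^*$. Otherwise let $z=-c$, which lies in $(0,a)$ because $W>0$. Then $w=W/n\in G_Q(-z)$, so $Q(t-z)\le w/(w+t)$ for $t\ge0$. Hence
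\[
z\le\Pi(-z)=U_I=R+\int_0^zQ(t-z)\,dt\le R+\psi(z).
\]
So $z$ is feasible in the definition of $U^*$, and $U_I\le U^*$.

\emph{Step 2.} The function $\psi$ is continuous, vanishes at $0$ and $a$, and is positive in between. Small $z$ are feasible, so the maximum is attained at some $z\in(0,a)$. Put $U=R+\psi(z)\ge z$, and define
\begin{equation}\label{eq:extremal}
f(q)=\frac{U+w(1+\ln q)}{q}-z-w,\qquad e^{-U/w}\le q\le1 .
\end{equation}
Since $f'(q)=-(U+w\ln q)/q^2$, the function $f$ decreases strictly from $H:=we^{U/w}-z-w$ to $U-z\ge0$. Let $D$ equal $1$ on $[0,U-z]$, $f^{-1}$ on $[U-z,H]$, and $0$ above $H$. This is a demand curve.

At net cost $c$, the price $f(q)$ earns $U+w(1+\ln q)-(w+z+c)q$, which is strictly concave in $q$. For $-z\le c\le H$ it is maximal at $q=w/(w+z+c)$, with value $U+w\ln q\ge0$. Prices outside $[U-z,H]$ do no better. Therefore
\begin{equation}\label{eq:unit}
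Q(c)=\frac{w}{w+z+c}\quad(-z\le c\le H),\qquad Q(c)=1\quad(c\le-z).
\end{equation}
In particular, $\Pi(0)=U-\psi(z)=R$ and $\Pi(-z)=U$. By \eqref{eq:unit}, $w\in G_Q(-z)$. Since $nw-a=-z$, the charges $w_i=w$ form an equilibrium with $U_I=U=U^*$.

\emph{Step 3.} At the optimal $z$, write $\psi=\psi(z)$. Then
\[
R+\psi\ge z=w(e^{\psi/w}-1)\ge\psi+\frac{\psi^2}{2w},
\]
so $\psi\le\sqrt{2Rw}\le\sqrt{2Ra/n}$. This is the upper estimate.

If $a\le R$, then $U^*\ge R\ge\sqrt{2Ra/n}$. If $a>R$, the intermediate value theorem gives $z\in(0,a)$ with $z-\psi(z)=R$, and then $U^*\ge z$. The inequality $\ln(1+u)\ge2u/(2+u)$ for $u\ge0$ yields $R\le z^2/(2w+z)$. Since $n\ge2$, we have $2w+z\ge2a/n$, and hence $z^2\ge2Ra/n$.
\end{proof}

\emph{Sharpness of Theorem~\ref{thm:push}(iii).} Take any $z,w>0$ and put $U=z$ in \eqref{eq:extremal}. Then \eqref{eq:unit} gives $\kappa=z$, $\lambda=w$ and $w+z+H\in G_Q(H)$. So the charges $w_i=w+z+H$ and the price $p=H$ form an equilibrium when $a=n(w+z+H)-H=T+(n-1)(H+\kappa)$.

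\begin{proof}[Proof of Corollary~\ref{cor:reach}]
We may assume $a>nR$, since otherwise the bound is negative. Put $z=\sqrt{Ra/n}<a$. From $z\le\Pi(-z)\le R+zQ(-z)$ we get $Q(-z)\ge1-R/z$, which suffices if $c\le-z$. If $c>-z$, then $(c+a)/n\in G_Q(c)$ and $c\le H$ give
\[
Q(c)\ge Q(-z)-n\frac{c+z}{c+a}\ge1-\frac Rz-n\frac{H+z}{H+a}\ge1-2\sqrt{nR/a}-\frac{nH}{a}.\qedhere
\]
\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:pull}}
We first describe all trading NE of sub-game 2 for $\rho$-concave demand.
\begin{Lemma}\label{lem:stage}
Let $D$ be $\rho$-concave, $m\ge0$ and $\theta=1+(m+1)\rho$.
\begin{enumerate}
\item[(a)] A trading profile is an NE at net cost $c$ if and only if all $x_j\in G(P)$, $p-c\ge\ell(P)$, and either $p=0$ or $p-c\in G(P)$. In that case $\ell(P)\in G(P)$ and $c\le\bar c:=P-(m+1)\ell(P)$.
\item[(b)] If a second trading NE, at net cost $c'$, has total price $P'>P$, then $c'\ge\bar c+\theta(P'-P)$.
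\end{enumerate}
\end{Lemma}
\begin{proof}
(a) The conditions are sufficient by \eqref{eq:br} and \eqref{eq:ell}. The condition on $x_j$ is the best-response condition of supplier $j$. The IoTSP does not gain from a higher price exactly when $p-c\ge\ell(P)$. If $p>0$, its margin also satisfies \eqref{eq:br} just to the left of $P$. This extends to all $z<P$, by Lemma~\ref{lem:rho}(a) if $p-c>0$ and trivially if $p-c=0$.

The set $G(P)$ contains $x_1$ if $m\ge1$, and contains $p-c$ if $m=0$. So it contains $\ell(P)$. Finally, the $m+1$ margins $p-c,x_1,\dots,x_m$ are each at least $\ell(P)$ and sum to $P-c$.

(b) By Lemma~\ref{lem:rho}(b), $x_j'\le x_j$ for all $j$. Hence $p'>p\geq0$, and all $m+1$ margins of the second NE lie in $G(P')$. By the same lemma, each is at most $\ell(P)-\rho(P'-P)$. They sum to $P'-c'$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:canon}]
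\emph{Step 1: regularity.} By Lemma~\ref{lem:max}, on $[0,H)$ the function $\pi_m$ is non-decreasing, $V_m$ is positive and non-increasing, and both are left-continuous. If $H<\infty$, then $V_m(p)\le\max\{H-p,0\}^m$, so $V_m$ is left-continuous at $H$. Also $pV_m(p)\le\sup_{P\ge p}P^{m+1}D(P)\to0$. So Lemma~\ref{lem:max} applies to $V_m$. Hence $p_m$ and $P_m$ are non-decreasing and left-continuous for $c<H$, with $D(P_m(c))>0$ and $c<P_m(c)\le H$. The claims of Lemma~\ref{lem:push} follow as in its proof.

\emph{Step 2: equilibrium.} For $c<H$ the canonical profile maximizes
\begin{equation}\label{eq:pot}
(p-c)\,x_1\cdots x_m\,D\Bigl(p+\sum_jx_j\Bigr),
\end{equation}
and the maximum is positive. It is an NE by the argument of Step 2 for Theorem~\ref{thm:push}. For $c\ge H$ no unilateral deviation gives a positive payoff.

Let $c<H$. Moving a small amount from $x_j$ to $p$ is always feasible, and the reverse move is feasible if $p>0$. Neither can increase \eqref{eq:pot}. So the canonical profile satisfies
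\begin{equation}\label{eq:equal}
p-c\ge x_j,\qquad\text{with equality if }p>0 .
\end{equation}

\emph{Step 3: log-concave demand.} Lemma~\ref{lem:stage} with $c'=c$ shows that all trading NE have the same total price. For $c<H$ this price is $P_m(c)$. For $c\ge H$, trade forces $P=c=H$.

At $c=-\kappa_m$ the canonical profile has $p=0$ and $x_j=\bar P_m/m$. Thus $\bar P_m/m\in G(\bar P_m)$, and $\kappa_m\ge\bar P_m/m$ by \eqref{eq:equal}. By Lemma~\ref{lem:stage}(a), the same profile is an NE at $c=-\bar P_m/m$, so $P_m(c)=\bar P_m$ there. If $p_m(c)$ were positive, we would have $x_j<\bar P_m/m<p_m(c)-c$, contrary to \eqref{eq:equal}. So $p_m(c)=0$, and $\kappa_m\le\bar P_m/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pull}]
By Lemma~\ref{lem:canon} only finiteness remains, and we prove it for every $1\le m\le n$. Choose $L\ge1$ such that $(P+1)P^mD(P)\le V_m(0)$ for $P\ge mL$. Let $0<p\le P$. If $P\ge mL$, then
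\[
(p+L)(P-p)^mD(P)\le L(P+1)P^mD(P)\le LV_m(0).
\]
If $P\le mL$, the left side is at most $Le^{p/L}e^{-mp/P}P^mD(P)\le LV_m(0)$. So $(p+L)V_m(p)\le LV_m(0)$ for all $p$, that is, $\kappa_m\le L$.
\end{proof}

\subsection{Proofs of Results in Sections~\ref{sec:hybrid} and~\ref{sec:ads}}
We prove Lemma~\ref{lem:margin} first, since Theorem~\ref{thm:hybrid} uses it.

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
By Lemma~\ref{lem:stage}(a), $g\in G(P)$ and $c\le\bar c\le H$. Suppose $c<\bar c$, and let a wholesale supplier raise the net cost to some $c'\in(c,\bar c)$. The continuation trades by Definition~\ref{def:eq}, and its total price is at most $P$ by Lemma~\ref{lem:stage}(b). The deviation is thus profitable. So $c=\bar c$, which forces all $m+1$ margins to equal $g$.

The bound on $w_i$ is trivial if $g=0$. If $g>0$, then $c<P<H$. For small $t>0$, raising $w_i$ by $\theta t$ leads to a total price of at most $P+t$, again by Lemma~\ref{lem:stage}(b). Hence $x=w_i/\theta$ satisfies $xD(P)\ge(x+t)D(P+t)>0$. By Lemma~\ref{lem:rho}(a), $x\ge\ell(P)=g$.
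\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hybrid}]
The analysis of sub-game 1 in the proof of Theorem~\ref{thm:push} uses only \eqref{eq:sandwich} and the properties in Lemma~\ref{lem:push}. Under canonical play both hold for $Q_m$, by Lemma~\ref{lem:canon}. This proves the first claim.

Now let $D$ be log-concave and take any equilibrium. By Lemma~\ref{lem:canon}, the demand after a history with net cost $c$ equals $Q_m(c)$ if $c\ne H$, and is at most $Q_m(H)$ if $c=H$. So \eqref{eq:sandwich} holds, and $w_i\in G_{Q_m}(c)$ on the path. The same charges, followed by canonical play, therefore also form an equilibrium. The two equilibria have the same $c$ and $P$, so they coincide by Lemma~\ref{lem:margin}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mono}]
The canonical net cost is non-increasing in $a$, trivially if $k=0$ and by Lemma~\ref{lem:max} otherwise. So $p$ is non-increasing and the demand $q$ is non-decreasing. The payoff $u$ of a wholesale supplier satisfies $(ku)^k=q^{k-1}\max_{c\ge -a}(c+a)^kQ_m(c)$, and that of a direct supplier satisfies $(mu)^m=q^{m-1}V_m(p)$. Both are non-decreasing in $a$.

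It remains to show that $U_I(c')\ge U_I(c)$ for $c'<c<H$; at $c=H$ the payoff is zero. Let $\Phi(c)$ be the maximum of \eqref{eq:pot}, which is non-increasing in $c$. If $p_m(c)>0$, then \eqref{eq:equal} gives
\[
U_I(c')^{m+1}\ge\Phi(c')Q_m(c')^m\ge\Phi(c)Q_m(c)^m=U_I(c)^{m+1}.
\]
If $p_m(c)=0$, then $U_I(c')=-c'D(\bar P_m)>-cD(\bar P_m)=U_I(c)$.
\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:compare}}\label{app:compare}
\emph{The curves $D_\rho$.} Here $G(y)=\{1-\rho y\}$ for $0<y<H$, and $\ell(0)=1$. Maximizing $P^mD_\rho(P)$ and using Lemma~\ref{lem:canon} gives, for all $m\ge0$,
\[
\bar P_m=\frac m{1+m\rho},\qquad\kappa_m=\frac1{1+m\rho},\qquad D_\rho(\bar P_m)=\frac1{E_\rho(m)} .
\]
Let $\theta=1+(m+1)\rho$ and $-\kappa_m\le c<H$. By Lemma~\ref{lem:stage}(a), the profile in which all $m+1$ margins equal $(1-\rho c)/\theta$ is an NE. Its total price is $(c+m+1)/\theta$. So on this range $Q_m(c)$ is proportional to $E_\rho(-c)$. It follows that $\lambda_m=1+\rho\kappa_m=\theta\kappa_m$ and
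\[
T_{k,m}=(1+k\theta)\kappa_m .
\]
The convexity condition of Theorem~\ref{thm:push}(iv) holds. Thus all equilibria are free for $a\ge T_{k,m}$, and $w_i=1-\rho c=(1+\rho a)/(1+k\rho)$ for $a<T_{k,m}$. The pull equilibrium is unique, since its total price is unique and $G(P)$ is a single point.

\begin{proof}[Proof of Theorem~\ref{thm:iot}]
Take an equilibrium of model $(k,m)$ with total price $P$, and put $g=\ell(P)$ and $K=m+1+k\theta\ge n+1$. By Lemma~\ref{lem:margin},
\begin{equation}\label{eq:K}
U_I=gD(P),\qquad P\ge mg,\qquad P+a=(m+1)g+W\ge Kg .
\end{equation}
Take also a pull equilibrium, with total price $P'$, IoTSP price $p'$ and IoTSP payoff $U_I'$. Its average supplier price $x'$ lies in $G(P')$. We treat the cases $P\ge P'$ (Step 1) and $P<P'$ (Steps 2 and 3), and then prove (ii) (Step 4).

\emph{Step 1.} If $P\ge P'$, then Lemmas~\ref{lem:rho}(b) and~\ref{lem:stage}(a) give $g\le\ell(P')\le p'+a$. Hence $U_I\le U_I'$.

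\emph{Step 2.} Let $P<P'$. If $p'>0$, then all $n+1$ pull margins lie in $G(P')$ and so are at most $g$. This gives $P'+a\le(n+1)g\le P+a$, a contradiction. Hence $p'=0$, $P'=nx'$ and $U_I'=aD(P')$.

Write $P=(n-s)x'$ with $0<s\le n$. By Lemma~\ref{lem:rho},
\[
g\ge(1+\rho s)x',\qquad D(P)\le E_\rho(s)D(P').
\]
Now $P\ge mg$ gives $s\le s^*:=k/(1+m\rho)$, and \eqref{eq:K} gives
\begin{equation}\label{eq:alow}
a>(K-n)x'>0,\qquad \frac ag\ge K-\frac{n-s}{1+\rho s}.
\end{equation}

\emph{Step 3.} Consequently
\[
\frac{U_I}{U_I'}\le\frac{(1+\rho s)E_\rho(s)}{K(1+\rho s)-n+s}.
\]
The numerator is convex in $s$, and the denominator is affine and positive. So the maximum over $[0,s^*]$ is attained at an endpoint. The value at $0$ is $1/(K-n)\le1$. At $s^*$ we have $n-s^*=m(1+\rho s^*)$, so the value is $E_\rho(s^*)/(K-m)=\Gamma_{k,m}(\rho)$. This proves the bound.

For $D_\rho$ and $a=T_{k,m}\ge\kappa_n$, the two payoffs are $\kappa_m/E_\rho(m)$ and $(1+k\theta)\kappa_m/E_\rho(n)$. Their ratio is $\Gamma_{k,m}(\rho)$, because $E_\rho(n)=E_\rho(m)E_\rho(s^*)$.

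\emph{Step 4.} For $k\ge1$ put $\gamma_k(\rho)=E_\rho(k)/(1+k+k\rho)$. This function is continuous and strictly decreasing in $\rho$. Also $\Gamma_{k,m}\le\gamma_k$ and $\Gamma_{n,0}=\gamma_n$. Since $\gamma_n(0)=e^n/(n+1)>1$ and $\gamma_n(1)=(n+1)/(2n+1)<1$, the root $\rho_n$ exists, is unique, and lies in $(0,1)$.

If $\rho<\rho_n$, then by (i) the push model is strictly better than the pull model for $D_\rho$ at $a=T$. Let $\rho\ge\rho_n$. The function $E_{\rho_n}(s)$ is convex and agrees with $1+(1+\rho_n)s$ at $s=0$ and $s=n$. Hence $\gamma_k(\rho)\le\gamma_k(\rho_n)\le1$ for $1\le k\le n$, and by (i) the pull model is weakly best.

Finally, $E_{1/2}(2)=4=1+2+1$ gives $\rho_2=1/2$. For each fixed $\rho<1$ we have $\gamma_n(\rho)\to\infty$, so $\rho_n\to1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:demand}]
Suppose that model $(k,m)$ has a larger demand than the pull model. Then $P<P'$ in the preceding proof, and $x'=P'/n\ge\bar P_n/n=\kappa_n$. Since $K-n=1+k(m+1)\rho$, \eqref{eq:alow} proves the first claim. For the second, the demand in model $(k,m)$ is $Q_m(c)\le D(\bar P_m)<1$, while the push demand tends to $1$ by Corollary~\ref{cor:reach}.
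\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wsp}]
A direct supplier earns at most $PD(P)\le R$. In a free push equilibrium the demand is $1$, and Lemma~\ref{lem:margin} gives $w_i\ge\ell(0)=\kappa\ge R$. For $n=2$, $D=D_3$ and $a=0$, the formulas above give each supplier $7^{-1}28^{-1/3}=9604^{-1/3}$ in the push model and $10^{-4/3}=10000^{-1/3}$ in the pull model.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:csp}]
By Theorem~\ref{thm:hybrid}, $U_c=\max_{w\ge0}wQ_{n-1}(w-a)$. We exhibit a suitable $w$ against the pull model (Step 1) and against the models with $k\ge1$ (Step 2). Step 3 treats $\rho<1$.

\emph{Step 1.} Take a pull equilibrium with prices $p,x_1,\dots,x_n$ and total $P$, and put $w=x_n$. Since $w-a\le P$, the canonical profile with $n-1$ direct suppliers at net cost $w-a$ trades. Denote it with primes, and suppose that $P'>P$. By Lemma~\ref{lem:rho}(b), $x_j'\le x_j$ for $j<n$, so $p'>p+x_n$. The margin $p'+a-w$ then lies in $G(P')$ and exceeds $p+a\ge\ell(P)$. This contradicts Lemma~\ref{lem:rho}(b). So $P'\le P$ and $U_c\ge x_nD(P)$. The same argument applies to every supplier.

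\emph{Step 2.} Take an equilibrium of model $(k,m)$ with $k\ge1$, and put $g=\ell(P)$. By Lemma~\ref{lem:margin} the direct suppliers quote $g\le W/k$. It therefore suffices to prove $U_c\ge WD(P)/k$.

\emph{Case i: $P\ge(n-1)g$.} Let $n-1$ direct suppliers quote $g$ and the IoTSP quote $P-(n-1)g$. By Lemma~\ref{lem:stage}(a) this is an NE at net cost $P-ng$, so $Q_{n-1}(P-ng)=D(P)$. By \eqref{eq:K}, the corresponding charge is $w=a+P-ng=W-(k-1)g\ge W/k$.

\emph{Case ii: $P<(n-1)g$.} Put $P'=\bar P_{n-1}$ and $x'=\kappa_{n-1}=P'/(n-1)\in G(P')$. If $P\ge P'$, then $g\le x'$ and $(n-1)g\le P$, which is excluded. So $P=(n-1-s)x'$ with $s>0$. Lemma~\ref{lem:rho} with $\rho=1$ gives $g\ge x'$ and $D(P)\le(1+s)D(P')$. From $P\ge mg\ge mx'$ we get $s\le k-1$. Put $w=a-x'$. Using \eqref{eq:K} and $x'\le g\le W/k$,
\[
w=W+(m+1)g-P-x'\ge W-(k-1-s)x'\ge(1+s)\frac Wk .
\]
This charge gives the net cost $-\kappa_{n-1}$ and the demand $D(P')$. Hence $U_c\ge wD(P')\ge WD(P)/k$.

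\emph{Step 3.} For $D_\rho$ and large $a$, the equilibria of the push model and of model $(1,n-1)$ are free. The average push payoff is $(a-1)/n$, while $U_c=(a-\kappa_{n-1})/E_\rho(n-1)$. If $\rho<1$, then $E_\rho(n-1)>n$, so the former is eventually larger.
\end{proof}

\end{document}
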